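# On Common Belief in Clocked Stochastic Discrete-Event Systems: A Classification of Sensor Architectures and Its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several observers watch a finite stochastic discrete-event system through their own, possibly unreliable, sensors. They share a clock but cannot communicate. If each of them can diagnose a fault, does the fault become common belief at every confidence level below one? This is the condition under which they can act on it together. We determine exactly which sensors guarantee it, for any number of observers. A sensor is specified by the outputs that each event may produce. We assume that no sensor is constant and that every combination of individually possible outputs can occur. A plant is *recurrent* if it settles into a strongly connected mode within boundedly many steps. The guarantee holds for all recurrent plants if and only if the sensors are *layered*: of any two confusability relations on events, one is transitive and contains the other. It holds for all plants if and only if the sensors are *nested*: of any two observers' outputs, one is a function of the other. For layered sensors and recurrent plants, common diagnosability can therefore be verified in polynomial time.

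## 1. Introduction

### 1.1 Backgrounds and Motivations

Cui, Ma, Li and Yin [1] introduced epistemic properties of discrete-event systems (DES), which describe what one observer knows about the knowledge of another. One of their applications is tacit cooperation, where two agents must act together without exchanging messages. They also let knowledge arrive after a delay, and they propose more observers and longer chains of inference as a next step.

These three themes lead to one question. *If every observer eventually learns a fact, can the group eventually act on it?*

Two levels of inference suffice in [1] because its cooperation criterion demands certainty, which unreliable sensors rarely provide. Without certainty, an observer must be confident of the fact, confident that the others are confident, and so on. This infinite hierarchy is called *common belief*. It can fail even when all observers learn exponentially fast. We identify the sensor architectures that exclude such a failure.

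### 1.2 Our Contributions

We consider finite stochastic plants and $m\ge2$ observers with a common clock. Sensors are non-constant, and all combinations of their possible outputs have positive probability.

- We prove that individual diagnosability implies common diagnosability for every recurrent plant if and only if the architecture is layered (Theorem 1). For such architectures and plants, every fact with exponentially small failure probability becomes common belief. Different subgroups of observers may share different reliable information, and the plant may constrain that information by an arbitrary automaton.
- For every architecture that is not layered, we construct a recurrent plant in which all observers diagnose the fault, but common belief at a fixed level holds on *no* run at infinitely many horizons.
- We prove that the implication holds for all plants, including those whose faults have unbounded onset times, if and only if the architecture is nested (Theorem 2).
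- We apply the results to tacit cooperation and to intermittent loss of observations, and obtain polynomial-time verification for layered architectures and recurrent plants.

Both classifications concern guarantees over a class of plants. They do not decide whether a particular plant is commonly diagnosable when the guarantee fails.

### 1.3 Related Works

**Epistemic Properties of DES.** The framework of [1] treats two levels of knowledge, and high-order observers [2] treat any fixed number. Both are non-probabilistic and have no clock. The connection between simultaneous action and the whole hierarchy is due to Halpern and Moses [8].

**Diagnosis of Stochastic Systems.** Stochastic diagnosability goes back to [3], and intermittent loss of observations is studied in [4]. Polynomial-time tests for a single observer are given in [5, 6, 7]. We use the test and the exponential error bound of [6].

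**Common Learning.** Common belief was introduced in [9]; see also [10]. The closest work is by Cripps, Ely, Mailath and Samuelson. They proved that two agents commonly learn a parameter from finite signals that are independent and identically distributed over time [11]; rates are studied in [13]. For hidden Markov signals, they gave a counterexample and sufficient conditions, based on public resets or on separation of the signal distributions [12]. Our conditions involve only the supports of the sensors, and they are necessary as well as sufficient. They play a role like that of information forks in distributed synthesis [20].

**Techniques.** Infection arguments come from [14, 15], and the example in Section 8 is a noisy relative of those in [12, 14]. Lemma 2 is a form of the hypercontractivity theorem of Ahlswede and Gács [16]. Lemmas 3 and 5(a) are finite-word versions of facts about transition classes in symbolic dynamics [17, 18]. The constraint used in Section 7 is that of the East model [19].

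### 1.4 Organization

Sections 2 and 3 give the model and an example. Section 4 states the main theorem, and Section 5 applies it. Sections 6 and 7 prove its two directions. Section 8 treats arbitrary plants, and Section 9 concludes. Four auxiliary lemmas are proved in the Appendix.

## 2. Preliminaries

Let $\Sigma$ be a finite set of events. The *sensor* of observer $i\in\{1,\dots,m\}$ assigns to each $\sigma\in\Sigma$ a nonempty finite set $\mathcal H_i(\sigma)$ of possible outputs. We assume that no sensor is constant, that is, $|\bigcup_\sigma\mathcal H_i(\sigma)|\ge2$. The tuple $\mathcal H=(\mathcal H_1,\dots,\mathcal H_m)$ is the *architecture*. A *move* is a tuple $(\sigma,y_1,\dots,y_m)$ with $y_i\in\mathcal H_i(\sigma)$ for all $i$.

One event occurs at each clock tick, and silence is an ordinary output. This differs from [1], where silent events are erased.

A *plant* over $\mathcal H$ is a tuple $G=(X,\Sigma,\delta,\pi_0,p,X_F)$, where:

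- $X$ is a finite set of states, with initial distribution $\pi_0$;
- $\delta\subseteq X\times\Sigma\times X$ has an outgoing transition at every state;
- $p(\cdot\mid x)$ is a distribution whose support consists of all pairs of a transition $(x,\sigma,x')$ and a move with event $\sigma$;
- $X_F\subseteq X$, the set of faulty states, is closed under transitions.

Thus the architecture fixes which outputs are possible, and the plant fixes their probabilities. Outputs may be correlated. Let $p_0$ be the least positive value of $\pi_0$ and $p$.

A *path* is a sequence of consecutive transitions. A *run* with horizon $n$ is a path of length $n$, together with outputs, that has positive probability. We write $P$ for the distribution of runs and $Y^i$ for the output word of observer $i$. A set of runs is a *fact*. It is *$i$-local* if it is determined by $Y^i$. The fact that the last state is faulty is denoted by $F_n$. We often suppress $n$, and all limits are as $n\to\infty$.

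A *mode* is a strongly connected component with no transition leaving it. A plant is *recurrent* if every cycle lies in a mode. From time $|X|$ on, each run of a recurrent plant stays in one mode, called the mode of the run. Modes may be periodic.

## 3. Motivating Example

A production line has events $a,b,g,u$ and starts in a normal or a faulty mode. Station 1 has detectors for $a$ and $g$, and station 2 has detectors for $b$ and $g$. A shutdown is useful only if the line is faulty and both stations trigger it together. Suppose that each station can identify the mode from its own data.

*Perfect detectors.* Station 1 confuses $b$ with $u$, and station 2 confuses $a$ with $u$. Neither confusion includes the other. We will see that, for some lines, sufficiently cautious stations cannot coordinate at arbitrarily late deadlines.

*An unreliable detector.* Now let the detector for $b$ miss each occurrence with a small positive probability. Station 2 then confuses $a$, $b$ and $u$, which includes the confusion of station 1. Each station still sees something that the other does not. Nevertheless, for every recurrent line and every fixed degree of caution, they can coordinate with probability tending to one.

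## 4. Common Belief and Layered Architectures

### 4.1 Common Diagnosability

For $0<q<1$, let $\mathsf{Bel}_i^q(E)$ be the fact that $P(E\mid Y^i)\ge q$.

**Definition 1 (Common Belief).** The fact $\mathsf{CB}^q(E)$ is the union of all facts $A$ with $A\subseteq\bigcap_i\mathsf{Bel}_i^q(A\cap E)$.

By monotonicity, $C=\mathsf{CB}^q(E)$ satisfies $C=\bigcap_i\mathsf{Bel}_i^q(C\cap E)$. Hence it implies every finite chain $\mathsf{Bel}^q_{i_1}\cdots\mathsf{Bel}^q_{i_k}(E)$. We will use the following immediate criterion. If each $Z_i$ is $i$-local and $Z=\bigcap_iZ_i$, then

$$P(E\cap Z\mid Y^i)\ge q\text{ on }Z_i\text{ for all }i\quad\Longrightarrow\quad Z\subseteq\mathsf{CB}^q(E).\tag{1}$$

**Definition 2 (Diagnosability).** A plant is *diagnosable by observer $i$* if $P(F_n\setminus\mathsf{Bel}_i^q(F_n))\to0$ for every $q<1$. It is *commonly diagnosable* if $P(F_n\setminus\mathsf{CB}^q(F_n))\to0$ for every $q<1$.

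Common diagnosability implies diagnosability by every observer. Our subject is the converse.

### 4.2 The Classification

Events $\sigma,\sigma'$ are *confusable* for observer $i$, written $\sigma\sim_i\sigma'$, if $\mathcal H_i(\sigma)\cap\mathcal H_i(\sigma')\neq\emptyset$. This relation is reflexive and symmetric. We extend it letter by letter to words.

**Definition 3 (Layered Architecture).** An architecture is *layered* if, for any two distinct observers, one of their confusability relations is transitive and contains the other.

**Theorem 1.** *For an architecture $\mathcal H$, the following are equivalent.*

1. *$\mathcal H$ is layered.*
2. *In every recurrent plant over $\mathcal H$, if $P(E_n^c)\le e^{-cn}$ for some $c>0$ and all large $n$, then $P(\mathsf{CB}^q(E_n))\to1$ for every $q<1$.*
3. *Every recurrent plant over $\mathcal H$ that is diagnosable by each observer is commonly diagnosable.*

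We prove 1)⇒2) in Section 6 and 3)⇒1) in Section 7. For 2)⇒3) we need a known result. Two finite hidden Markov chains are *distinguishable* if a long enough output prefix tells them apart with arbitrarily small error. By [6, Theorems 3 and 5], distinguishability is decidable in polynomial time, and it implies that the likelihood-ratio test has error exponentially small in the prefix length.

**Lemma 1.** *Let observer $i$ give the verdict "faulty" exactly on $\mathsf{Bel}_i^{1/2}(F_n)$, and let $E_n$ be the fact that all verdicts are correct. Then*
$$F_n\cap E_n\cap\mathsf{CB}^q(E_n)\subseteq\mathsf{CB}^q(F_n).$$
*If the plant is diagnosable by each observer, then $P(E_n^c)\to0$. If it is also recurrent, the convergence is exponential.*

*Proof.* Let $A$ be the left side. On $A$, observer $i$ says "faulty" and gives probability at least $q$ to $E_n\cap\mathsf{CB}^q(E_n)$. Every run in the latter fact with that verdict belongs to $A$. So $A\subseteq\mathsf{Bel}^q_i(A\cap F_n)$, which proves the inclusion.

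The verdict minimizes the observer's error probability. Under diagnosability, the test $\mathsf{Bel}_i^q(F_n)$ has vanishing miss probability and false-alarm probability at most $1-q$. Since $q$ is arbitrary, the error of the verdict tends to zero.

In a recurrent plant, $F_n$ depends only on the mode for $n\ge|X|$. If its probability is $0$ or $1$, there is no error. Otherwise, conditioning on it and on its complement gives two finite hidden Markov chains for $Y^i$. They are distinguishable, so the error is exponentially small. ∎

Applying 2) to this $E_n$ gives 3).

## 5. Applications of the Classification

### 5.1 Tacit Cooperation

At time $n$, each observer either acts or waits. Waiting pays $0$. Acting pays $1-q$ if $F_n$ holds and everyone acts, and pays $-q$ otherwise. The following observation is standard; compare [9].

**Proposition 1.** *$C=\mathsf{CB}^q(F_n)$ is the largest fact on which everyone acts in some pure Bayesian Nash equilibrium.*

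*Proof.* Let $A$ be the fact that everyone acts in a given equilibrium. An acting observer has $P(A\cap F_n\mid Y^i)\ge q$, so $A\subseteq C$.

Conversely, let each observer $i$ act on $\mathsf{Bel}_i^q(C\cap F_n)$. Everyone then acts exactly on $C$, and acting is optimal where prescribed. Suppose that acting were strictly better at another observation of $i$. Adding to $C$ the runs with that observation on which all others act would contradict its maximality. ∎

Theorem 1 therefore identifies the architectures under which individual diagnosis of a recurrent plant always permits joint action, however costly it is to act alone.

### 5.2 Intermittent Loss of Observations

Suppose that observer $i$ always receives the names of the events in $\Sigma_i^{r}$, receives those in a disjoint set $\Sigma_i^{l}$ only sometimes, and otherwise receives silence. Assume that some event belongs to no $\Sigma_i^r$.

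Then $\sim_i$ is an equivalence whose classes are $\Sigma\setminus\Sigma_i^r$ and singletons. The architecture is layered exactly when the reliable alphabets $\Sigma_1^r,\dots,\Sigma_m^r$ form a chain under inclusion. The unreliable alphabets $\Sigma_i^l$ are unrestricted. This proves the claims of Section 3.

### 5.3 Verification

Layeredness can be checked directly from the sensor tables.

**Corollary 1.** *For layered architectures and recurrent plants with explicitly listed rational probabilities, common diagnosability is decidable in polynomial time.*

*Proof.* By Theorem 1, it suffices to test each observer. If the limiting fault probability is $0$ or $1$, the test is trivial. Otherwise, diagnosability by observer $i$ is equivalent to distinguishability of the two chains in Lemma 1. These are computed from absorption probabilities by linear algebra, and the test of [6] applies. ∎

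## 6. Sufficiency of Layered Architectures

In this section the architecture is layered and the plant is recurrent. Number the observers so that $\sim_1\subseteq\dots\subseteq\sim_m$. Then $\sim_2,\dots,\sim_m$ are equivalences.

For $j\ge2$, the *$j$-label* of an event is its $\sim_j$-class. Let $W^j$ be the word of $j$-labels of the run, and let $W^{m+1}$ be constant. Each of $Y^1,\dots,Y^j$ determines $W^j$, and $W^j$ determines $W^{j+1}$, letter by letter.

We will discard observations at which an observer doubts the fact, then those at which it suspects that another observation has been discarded, and so on. The difficulty is that, given a subgroup's labels, the plant need not forget its past, so doubt can spread within that subgroup. We first show that the observers can jointly rely on frequent label patterns that prevent this. We then bound the spread by induction on the observers.

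### 6.1 Auxiliary Results

Lemmas 2–5 are proved in the Appendix. A distribution of a pair of finite random variables is *connected* if its support, viewed as the edge set of a bipartite graph, is connected.

**Lemma 2.** *For every finite family of connected distributions there is $\rho\in(1/2,1)$ with the following property. Let $(V_t,V_t')$ be finitely many independent pairs with distributions in the family. If $S$ is determined by $(V_t)_t$ and $S'$ by $(V'_t)_t$, then*
$$P(S\cap S')\le(P(S)P(S'))^\rho .$$

Fix a mode $M$ and $j\ge2$. For $Q\subseteq M$ and a $j$-label word $c$, let $Q\cdot c$ be the set of states reached from $Q$ by paths labelled $c$.

**Lemma 3.** *There are a nonempty word $z=z_{M,j}$ with $M\cdot z\ne\emptyset$ and disjoint nonempty subsets of $M$, called cells, such that:*

- *for every $x\in M$, the set $\{x\}\cdot z$ is empty or a cell;*
- *for every cell $Q$ and word $c$, the set $Q\cdot cz$ is empty or a cell.*

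For $k\ge|X|$, a *$k$-window* is a time interval $(rk,(r+1)k]\subseteq(0,n]$ with integer $r\ge1$. A property of windows is *$(k,\eta)$-dense* if it fails in at most $\eta n/k$ of the $k$-windows. For a property inherited by larger windows, density persists when $k$ is replaced by a multiple.

Let $R(k,\eta)$ be the fact that the following property is $(k,\eta)$-dense, where $M$ is the mode of the run: for every $j\ge2$, the word $W^j$ contains $z_{M,j}$ in the window.

The *$L$-skeleton* $U$ of a run lists its states at the multiples of $L$ and at time $n$. The intervals between these times are called *blocks*.

**Lemma 4.** *For every $\theta>0$ there is $\eta>0$ such that, for every $k\ge|X|$, some $L$ has the following properties for all large $n$.*

- *The $L$-skeleton takes at most $e^{\theta n}$ values.*
- *For all $j\ge2$ and $w$, the numbers $\log P(U=u\mid W^j=w)$, where $u$ ranges over skeletons of runs in $R(k,\eta)\cap\{W^j=w\}$, lie in at most $|X|$ intervals of length $\theta n$.*

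A label word *fits* a path if it labels that path. An output word of observer $j$ fits a path if the path can produce it. Given a path $v$ in $M$, call a word *$(M,v)$-flexible* if any two states of $M$ joined by a fitting path are also joined by a fitting path containing $v$. A word with a flexible factor is flexible.

**Lemma 5.** *Let $j\ge2$, and let $v$ be a path in a mode $M$.*

*(a) Some $(M,v)$-flexible $j$-label word $f$ fits a path in $M$.*

*(b) There is $K$ such that every event string whose $j$-label contains $K$ disjoint occurrences of $f$ can produce an $(M,v)$-flexible output word for observer $j$.*

We also need a *thinning principle*. Suppose that a property is $(k,\eta)$-dense, and that each window having it is retained independently with probability at least $s>0$. For every sufficiently large multiple $k'$ of $k$, the property of containing a retained window is $(k',3\eta)$-dense with probability tending to one, uniformly in the original pattern.

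Indeed, at most $2\eta n/k'$ long windows have more than half of their short windows failing. Each other long window fails independently with probability at most $(1-s)^{k'/2k}\le\eta/2$. Chebyshev's inequality gives the claim.

### 6.2 Relying on Frequent Patterns

**Proposition 2.** *There are facts $N_0$, one for each $n$, of exponentially small probability with the following property. For every $\eta>0$ there are an integer $k(\eta)$ and $i$-local facts $Z_i^\eta$ such that $Z^\eta=\bigcap_iZ_i^\eta$ satisfies:*

1. *$P(Z^\eta)\to1$;*
2. *$Z^\eta\setminus N_0\subseteq R(k(\eta),\eta)$;*
3. *$P(N_0\cup Z^\eta\mid Y^i)\to1$ uniformly on $Z_i^\eta$, for each $i$.*

*Proof.* We construct paths $v_M^1,\dots,v_M^m$ in every mode $M$. Let $v_M^1$ contain a path labelled $z_{M,j}$ for each $j\ge2$. For $j=2,\dots,m$, let $f_M^j$ be the $j$-label word that Lemma 5(a) gives for $v_M^{j-1}$. Let $v_M^j$ contain $v_M^{j-1}$ and all paths in $M$ of length at most $\max_{M'}|f_{M'}^j|$. These paths exist by strong connectivity.

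Let $N_0$ be the fact that the run does not traverse $v_M^m$ after time $|X|$, where $M$ is its mode. From every state of $M$, this path is traversed within bounded time with probability bounded below. So $P(N_0)$ is exponentially small. Note that $N_0$ does not depend on $\eta$.

Put $\eta_j=\eta/18^j$. We will choose $k_m,\dots,k_1$ in this order, each a multiple of the preceding one. Let $T_j$ be the fact that traversing $v_M^j$ is $(k_j,\eta_j)$-dense, where $M$ is the mode of the run. Then $T_m\subseteq\dots\subseteq T_1$.

Choose $k_m$ so that each window contains $v_M^m$ with conditional probability at least $1-\eta_m/2$, given the past. Then $P(T_m)\to1$.

Now let $j\ge2$, with $k_j$ already chosen. Let $A_j$ be the fact that $W^j$ has a value that it takes somewhere on $T_j$. Call a mode $M$ *relevant* for $W^j$ if containing $f_M^j$ is $(k_j,\eta_j)$-dense in $W^j$. We claim:

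$$\text{on }A_j\setminus N_0,\text{ the mode of the run is relevant for }W^j.\tag{2}$$

To see this, let the run have mode $M$. Take a run in $T_j$ with the same $W^j$, and let $M'$ be its mode. Since the first run is outside $N_0$, the word $f_M^j$ occurs in $W^j$ after time $|X|$. It therefore labels a path in $M'$, and that path is contained in $v_{M'}^j$. This proves (2).

*From labels to outputs.* Condition on the path and on the outputs of all observers other than $j$. The letters of $Y^j$ are now independent, and each possible letter has probability at least $p_0$.

Take $K$ from Lemma 5(b), large enough for all modes. For a relevant $M$, containing $K$ disjoint occurrences of $f_M^j$ is $(2Kk_j,2\eta_j)$-dense. In each such window, $Y^j$ is $(M,v_M^{j-1})$-flexible with probability at least $p_0^{2Kk_j}$.

Let $O_j$ be the $j$-local fact that, for every relevant $M$, this flexibility of $Y^j$ is $(k',6\eta_j)$-dense. By thinning, we can fix a multiple $k'$ of $2Kk_j$ such that $O_j$ has conditional probability tending to one uniformly. Consequently,

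$$P(O_j\mid Y^i)\to1\quad\text{uniformly, for every }i\ne j.\tag{3}$$

*From outputs to paths.* Condition instead on a value of $Y^j$ in $O_j$, on a relevant mode $M$, and on the states at all multiples of $k'$. The path segments in different $k'$-windows are independent. In a flexible window, the segment contains $v_M^{j-1}$ with probability at least $p_0^{k'}$.

By thinning, we can fix $k_{j-1}$ so that $T_{j-1}$ has conditional probability tending to one uniformly. Together with (2), this gives

$$P(N_0\cup T_{j-1}\mid Y^j)\to1\quad\text{uniformly on }A_j\cap O_j.\tag{4}$$

Let $O_1$ be the set of all runs, and define
$$Z_i^\eta=O_i\cap\bigcap_{j\ge\max(i,2)}A_j,\qquad k(\eta)=k_2.$$
Each $Z_i^\eta$ is $i$-local. Assertion 1 follows from $T_m\subseteq A_j$ and (3). Assertion 2 follows from (2) with $j=2$, because $f_M^2$ contains the $2$-label of $v_M^1$.

For assertion 3, observer $i$ knows on $Z_i^\eta$ that $O_i$ holds and that $A_j$ holds for $j\ge\max(i,2)$. The other $O_j$ are covered by (3). For $2\le j<i$ we have $T_{i-1}\subseteq T_j\subseteq A_j$, so these are covered by (4). ∎

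### 6.3 Bounding the Spread of Doubt

Write $R_\eta=R(k(\eta),\eta)$. Given $\varepsilon\in(0,1)$ and facts $R,B$, consider $i$-local facts $D_i$, for $i\le j$, such that

$$P\big(B\cup(R\cap(D_1\cup\dots\cup D_j))\mid Y^i\big)\le\varepsilon\quad\text{outside }D_i.\tag{5}$$

There is a least such family: start with empty sets and repeatedly add the observations that violate (5). Denote its union by $D^j(B)$. It is monotone in $B$.

**Proposition 3.** *For every $j\le m$ and $\gamma>0$ there is a finite set $I\subset(0,\infty)$ with the following property. For each $\varepsilon$, all large $n$, all $R\subseteq\bigcap_{\eta\in I}R_\eta$ and all $B$,*
$$P(D^j(B)\mid W^{j+1})\le e^{\gamma n}P(B\mid W^{j+1}).$$

*Proof.* We use induction on $j$.

*Induction Basis.* We have $D^1(B)=\{P(B\mid Y^1)>\varepsilon\}$. Since $Y^1$ determines $W^2$, Markov's inequality gives the bound with factor $1/\varepsilon$.

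*Induction Step.* Let $j\ge2$ and $\theta=\gamma/(4|X|+3)$. Take $\eta$ from Lemma 4, and then $L$ for $k=k(\eta)$.

Given $W^j$ and $U$, the blocks are independent. In each block, the distribution of $((Y^1,\dots,Y^{j-1}),Y^j)$ is connected. Indeed, any two paths with the same $j$-label have a common output word for observer $j$, and this word can accompany any of their other outputs. Only finitely many block distributions occur. Let $\rho$ be given by Lemma 2, and put
$$\beta=\frac{2\rho-1}{1-\rho},\qquad\gamma'=\frac{\beta\theta}{2(1+\beta)}<\theta .$$
Let $I$ consist of $\eta$ and the set supplied by the induction hypothesis for $j-1$ and $\gamma'$.

Observers $1,\dots,j$ all know $W^j$, so (5) separates over its values. Fix a value $w$, restrict all facts to it, and write $P_w$ for the conditional distribution. Let $b=P_w(B)$. It suffices to prove $P_w(D^j(B))\le e^{\gamma n}b$. This is clear if $b=0$.

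Suppose that $b>0$, and consider the intervals
$$[\log b+2r\theta n,\ \log b+2(r+1)\theta n),\qquad r=0,\dots,2|X|.$$
Each interval in Lemma 4 meets at most two of them. Choose $r$ whose interval meets none, and define
$$N=B\cup\{U\in\{u:P_w(U=u)<be^{2r\theta n}\}\},$$
$$a=2be^{(2r+1)\theta n},\qquad h=be^{(2r+2)\theta n}=\tfrac12ae^{\theta n}.$$
Then $P_w(N)\le a$, and every run in $R\setminus N$ has a skeleton of probability at least $h$.

Let $S$ be determined by $(Y^1,\dots,Y^{j-1})$, and let $S'$ be $j$-local. Applying Lemma 2 for each such skeleton gives
$$\begin{aligned}P_w(S\cap S'\cap R\setminus N)&\le h^{1-2\rho}\sum_u\big(P_w(S,U=u)\,P_w(S',U=u)\big)^\rho\\&\le h^{1-2\rho}\big(P_w(S)P_w(S')\big)^\rho .\end{aligned}$$
The last step uses Cauchy–Schwarz and $2\rho\ge1$. Take $S'$ to be
$$\Phi(S)=\{P(S\cap R\setminus N\mid Y^j)>\varepsilon/2\}.$$
The left side is then at least $\varepsilon P_w(S')/2$. Rearranging,

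$$P_w(\Phi(S))\le(2/\varepsilon)^{2+\beta}\,P_w(S)\,\big(P_w(S)/h\big)^\beta.\tag{6}$$

Define increasing sequences of facts by
$$J_0=\{P(N\mid Y^j)>\varepsilon/2\},\qquad S_t=D^{j-1}(N\cup J_t),\qquad J_{t+1}=J_0\cup\Phi(S_t).$$
We have $P_w(J_0)\le2a/\varepsilon$. If $P_w(J_t)\le3a/\varepsilon$, the induction hypothesis gives $P_w(S_t)\le4ae^{\gamma'n}/\varepsilon$. By (6),
$$P_w(\Phi(S_t))\le K_0\,a\,e^{-\beta\theta n/2},$$
where $K_0$ depends only on $\varepsilon$ and $\beta$. For large $n$ this is at most $a$, so $P_w(J_{t+1})\le3a/\varepsilon$. Both bounds therefore hold for all $t$, and for the limits $J$ and $S$.

The family defining $S=D^{j-1}(N\cup J)$, together with $D_j=J$, satisfies (5). For $i<j$ this holds by construction. For $i=j$, outside $J$ both $N$ and $S\cap R\setminus N$ have conditional probability at most $\varepsilon/2$. Hence
$$P_w(D^j(B))\le 7ae^{\gamma'n}/\varepsilon\le(14/\varepsilon)\,e^{(4|X|+2)\theta n}\,b\le e^{\gamma n}b$$
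for large $n$. None of the thresholds on $n$ depends on $w$, $R$ or $B$. ∎

### 6.4 Proof of 1)⇒2) in Theorem 1

Let $B=E_n^c\cup N_0$, and choose $\gamma>0$ with $P(B)\le e^{-2\gamma n}$ for large $n$. Apply Proposition 3 with $j=m$, $\varepsilon=(1-q)/2$ and $R=\bigcap_{\eta\in I}R_\eta$. We obtain $D_1,\dots,D_m$ satisfying (5), whose union $D$ has probability at most $e^{-\gamma n}$. Put
$$Z_i=\Big(\bigcap_{\eta\in I}Z_i^\eta\Big)\setminus D_i .$$

On $Z_i$, with conditional probability at least $1-\varepsilon-o(1)$ given $Y^i$, the run lies outside $B\cup(R\cap D)$ and inside $N_0\cup Z^\eta$ for every $\eta\in I$. Such a run avoids $N_0$, so it lies in every $Z^\eta$. It therefore lies in $R$, and hence outside $D$. Thus it belongs to $E_n\cap\bigcap_lZ_l$.

By (1), $\bigcap_iZ_i\subseteq\mathsf{CB}^q(E_n)$ for large $n$. The probability of this intersection tends to one. ∎

## 7. Necessity of Layered Architectures

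The next proposition proves 3)⇒1).

**Proposition 4.** *If $\mathcal H$ is not layered, there are $q<1$ and a recurrent plant, diagnosable by every observer, such that $P(F_n)=1/2$ and $\mathsf{CB}^q(F_n)=\emptyset$ for all positive multiples $n$ of $5$.*

*Proof.* Let observers 1 and 2 violate Definition 3. There are words $\mathtt A,\mathtt B,\mathtt C\in\Sigma^2$ such that one of these observers confuses $\mathtt A$ with $\mathtt B$, one confuses $\mathtt B$ with $\mathtt C$, and neither confuses $\mathtt A$ with $\mathtt C$:

- If the two relations are incomparable, take $\sigma\sim_1\sigma'$ with $\sigma\not\sim_2\sigma'$, and $\tau\sim_2\tau'$ with $\tau\not\sim_1\tau'$. Use $\sigma\tau,\ \sigma'\tau,\ \sigma'\tau'$.
- Otherwise the larger relation $\sim$ is not transitive. Take $\sigma\sim\sigma'\sim\sigma''$ with $\sigma\not\sim\sigma''$. Use $\sigma\sigma,\ \sigma'\sigma,\ \sigma''\sigma$.

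*The plant.* It starts normal or faulty with equal probability and generates bits $b_1,b_2,\dots$, with $b_0=1$. These bits are all zero if it is normal, and independent fair bits if it is faulty. Time is divided into *slots* of five steps. The first four events of slot $t$ encode $b_{t-1}b_t$ as follows, and their outputs are drawn uniformly.

| $b_{t-1}b_t$ | 00 | 10 | 11 | 01 |
|---|---|---|---|---|
| $t$ odd | CA | BA | AB | AC |
| $t$ even | AC | BC | CB | CA |

The fifth step is an arbitrary move. Its distribution is uniform, $\lambda_N$, in the normal case. In the faulty case it is a full-support distribution $\lambda_F\le2\lambda_N$ under which every observer's output has a different distribution than under $\lambda_N$. Such a $\lambda_F$ exists because each non-constant sensor excludes only a proper affine subspace. The plant is recurrent, and every observer diagnoses it from the fifth steps by the law of large numbers.

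The table has two properties.

- **(P1)** If observer 1 or 2 confuses the codes of bit strings $b,b'$, and $b_t\ne b'_t$, then $b_{t-1}=b'_{t-1}=1$.
- **(P2)** If $b_{t-1}=1$, flipping $b_t$ changes only slots $t$ and $t+1$. It exchanges only $\mathtt A$ and $\mathtt B$ if $t$ is odd, and only $\mathtt B$ and $\mathtt C$ if $t$ is even. So one of the two observers confuses the codes before and after the flip.

*Local changes.* Let $n=5N$ and $F=F_n$. There is $\varepsilon_0>0$, independent of $N$, such that for every faulty run $\tilde\omega$, every $j\in\{1,2\}$ and every set $J$ of at most three slots,

$$P\big(\text{the run agrees with }\tilde\omega\text{ in the slots }J\mid F,\ Y^j=Y^j(\tilde\omega)\big)\ge\varepsilon_0.\tag{7}$$

Here agreement includes the two bits encoded in each slot.

To prove (7), take any faulty run with this observation. By (P1), its bits never differ from those of $\tilde\omega$ at two consecutive indices. Overwrite the bits encoded in $J$ by those of $\tilde\omega$. Each slot now encodes either its old pair or the pair of $\tilde\omega$. Copy the moves of $\tilde\omega$ into $J$ and into every slot whose pair changed.

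The result is a faulty run with the same $Y^j$. Only a fixed set of at most nine slots is affected. So this map is boundedly many-to-one and changes probabilities by a bounded factor, which proves (7).

Fix $q>1/(1+\varepsilon_0)$, and suppose that $\mathsf{CB}^q(F)\neq\emptyset$. Then $A=\mathsf{CB}^q(F)\cap F$ is nonempty, and $P(A\mid F,Y^j)\ge q>1-\varepsilon_0$ on $A$. By (7):

- **(P3)** If a faulty run $\tilde\omega$ has the same $Y^j$ as a run in $A$, then some run in $A$ with this $Y^j$ agrees with $\tilde\omega$ in any three prescribed slots.

*Removing the last one.* Choose $\omega\in A$ whose last bit equal to one has the least index $t$. Suppose that $t\ge1$. Among such runs, maximize the index $t'$ of the preceding one. Put $r=t'+1$ and $J=\{r,r+1,t+1\}\cap[1,N]$.

Consider any $\tilde\omega$ whose bits after $t'$ vanish except possibly at $r$ and $t$. By (P1), the run that (P3) provides for $\tilde\omega$ and $J$ has the same bits as $\tilde\omega$ at all indices from $t'$ on. We use this twice.

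Let $j$ be an observer given by (P2) for the flip of $b_r$, and let $j'$ be the other of the two. In slots $r$ and $r+1$ of $\omega$, replace the outputs of $j$ by outputs that are possible both before and after the flip. This leaves $Y^{j'}$ unchanged. By (P3), some $\omega_1\in A$ has these outputs and has the bits of $\omega$ from $t'$ on.

Now flip $b_r$ in $\omega_1$, keeping $Y^j$ and choosing any possible outputs for the other observers. By (P3), some $\omega_2\in A$ has, from $t'$ on, the bits of $\omega$ with $b_r$ flipped. If $r=t$, its last one is at $t'<t$. If $r<t$, its last one is at $t$ and the preceding one is at $r>t'$. Both cases contradict the choice of $\omega$.

Hence $b_1=\dots=b_N=0$ in $\omega$. By (P1) and (7) with $J=\{1\}$, given $F$ and $Y^1(\omega)$, all these bits vanish with probability at least $\varepsilon_0$. Each such faulty run has a normal counterpart with the same moves. The counterpart is at least as likely, because $\lambda_F/2\le\lambda_N$. Therefore, at $\omega$,
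$$P(F^c\mid Y^1)\ge\varepsilon_0P(F\mid Y^1)\ge\varepsilon_0q>1-q.$$
This contradicts $\omega\in\mathsf{Bel}^q_1(F)$. ∎

## 8. Faults with Unbounded Onset Times

In a recurrent plant, the fault status is settled within bounded time. Without this restriction, the observers may also be uncertain about when the fault occurred, and a stronger condition is needed.

**Definition 4 (Nested Architecture).** An architecture is *nested* if, for any two observers, the output of one is a function of the output of the other on the set of all moves.

**Theorem 2.** *Every plant over $\mathcal H$ that is diagnosable by each observer is commonly diagnosable if and only if $\mathcal H$ is nested.*

*Proof.* (⇐) Number the observers so that $Y^i$ determines $Y^{i+1}$. Take $E_n$ from Lemma 1, put $\varepsilon=1-q$, and define
$$D_0=E_n^c,\qquad D_i=D_{i-1}\cup\{P(D_{i-1}\mid Y^i)>\varepsilon\}.$$
Let $Z_i$ be the $i$-local fact that $P(D_{l-1}\mid Y^l)\le\varepsilon$ for all $l\ge i$. A run in $Z_i\setminus D_{i-1}$ belongs to $E_n$ and to every $Z_l$. So (1) gives $D_m^c\subseteq\mathsf{CB}^q(E_n)$. Markov's inequality gives $P(D_m)\le(1+1/\varepsilon)^mP(E_n^c)\to0$. Now apply Lemma 1.

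(⇒) Let observers 1 and 2 violate Definition 4. Some two moves have the same output for observer 2 and different outputs for observer 1. Let $\Sigma_1$ be the set of their events, and define $\Sigma_2$ symmetrically.

The plant works in rounds, each consisting of a move over $\Sigma_1$ and a move over $\Sigma_2$. Given the status of the plant, the moves are independent and have full support. Choose the normal and faulty distributions so that the output distribution of observer $i$ differs in the $i$-th move, for $i=1,2$. At each step, the joint distribution of these two observers' outputs is connected, since its support is one rectangle or two rectangles sharing an output.

For $i=1,2$, let $\nu_N^i$ and $\nu_F^i$ be observer $i$'s output distributions in one round. Put
$$\kappa=\max_{i=1,2}\sum_y\sqrt{\nu_N^i(y)\nu_F^i(y)}<1.$$
At the start of each round, a normal plant becomes faulty with probability $\theta>0$, where $\kappa<\sqrt{1-\theta}$. Since $P(F_n)\to1$, Markov's inequality shows that the plant is diagnosable by every observer.

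Let $n=2N$. Let $\tau$ be the first faulty round, with $\tau=N+1$ if there is none. Write $P_t$ and $\mathbb E_t$ for probability and expectation given $\tau=t$. Bayes' rule and subadditivity of the square root give, for $i=1,2$,
$$\mathbb E_t\big[P(\tau=t\mid Y^i)^{-1/2}\big]\le\sum_{s}\sqrt{\frac{P(\tau=s)}{P(\tau=t)}}\,\kappa^{|s-t|}\le\theta^{-1/2}\sum_s\Big(\frac{\kappa}{\sqrt{1-\theta}}\Big)^{|s-t|}\le K,$$
where $K$ is independent of $t$ and $N$.

Let $C=\mathsf{CB}^q(F_n)$, $Z_i=\mathsf{Bel}_i^q(C\cap F_n)$ and $\varepsilon=1-q$. On $Z_i$,
$$P_t((C\cap F_n)^c\mid Y^i)\le\min\Big\{1,\frac{\varepsilon}{P(\tau=t\mid Y^i)}\Big\}\le\sqrt{\frac{\varepsilon}{P(\tau=t\mid Y^i)}}.$$
Thus $P_t(Z_i)\le P_t(C\cap F_n)+K\sqrt\varepsilon$. Put $c_t=P_t(C)$. Since $C\subseteq Z_1\cap Z_2$, Lemma 2 yields
$$c_t\le(c_t+K\sqrt\varepsilon)^{2\rho}.\tag{8}$$
Also $c_{N+1}\le K\sqrt\varepsilon$, because $P_{N+1}(F_n)=0$.

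The fact $C$ is determined by the outputs, whose distributions under $P_t$ and $P_{t+1}$ differ in only one round. Hence $c_t\le K'c_{t+1}$ for a constant $K'\ge1$.

Choose $\varepsilon$ so small that $K\sqrt\varepsilon<1/(2K')$ and (8) has no solution in $[1/(2K'),1/2]$. This is possible because $2\rho>1$. Downward induction gives $c_t<1/(2K')$ for all $t$. So $P(C)<1/2$ at every even horizon, and the plant is not commonly diagnosable. ∎

## 9. Conclusion

Under the clocked sensor model of Section 2, architectures fall into three classes. Nested architectures turn individual diagnosis into common diagnosis for all plants. The other layered architectures do so for all recurrent plants, but not for all plants. Every remaining architecture fails on some recurrent plant.

Two extensions remain open. One is to remove the clock, so that silent events are erased as in [1]. The other is to let the architecture forbid some combinations of outputs, as happens when observers share a failing sensor.

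## Appendix

**Proof of Lemma 2.** Consider one connected pair, and let $Tg=\mathbb E[g(V')\mid V]$. If $\operatorname{Var}Tg=\operatorname{Var}g$, then $g(V')$ is a function of $V$, so it is constant by connectedness. By compactness, $\operatorname{Var}Tg\le\lambda\operatorname{Var}g$ for some $\lambda<1$.

Let $g\ge0$ and $\mathbb Eg=1$, so that $\|Tg\|_2^2\le1+\lambda\operatorname{Var}g$. Near $g=1$, uniformly in $r\in[1,2]$,
$$\|g\|_r^2=1+(r-1)\operatorname{Var}g+O(\|g-1\|_\infty^3).$$
Thus $\|Tg\|_2\le\|g\|_r$ in a fixed neighbourhood of $1$ whenever $r-1\ge(1+\lambda)/2$. Outside that neighbourhood, $\operatorname{Var}g$ is bounded below, and $\|g\|_r^2\to1+\operatorname{Var}g$ uniformly as $r\to2$.

So one $r\in(1,2)$ gives $\|Tg\|_2\le\|g\|_r$ for all $g\ge0$, all distributions in the family, and both orders of the pair. By Minkowski's integral inequality, this bound passes to independent products. Cauchy–Schwarz then gives $P(S\cap S')\le P(S)^{1/2}P(S')^{1/r}$, and symmetrically. The geometric mean of the two bounds gives $\rho=1/4+1/(2r)$. ∎

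**Proof of Lemma 3.** Let $\Lambda(z)=\{Q\cdot z:Q\subseteq M\}$, a family closed under unions. Among nonempty words with $M\cdot z\ne\emptyset$, choose $z$ minimizing $|\Lambda(z)|$. Let the cells be the minimal nonempty members of $\Lambda(z)$.

If $M\cdot zcz\neq\emptyset$, the map $Q\mapsto Q\cdot cz$ sends $\Lambda(z)$ onto $\Lambda(zcz)\subseteq\Lambda(z)$. By minimality it is a bijection. It preserves unions, so it is an order automorphism and permutes the cells. If $M\cdot zcz=\emptyset$, every cell is sent to the empty set. This proves the second assertion.

Suppose that $\{x\}\cdot z\neq\emptyset$, and let $y$ belong to a cell $Q$. Choose $c$ labelling a path from $y$ to $x$. Then $\{x\}\cdot z$ is contained in the cell $Q\cdot cz$, so the two are equal. This proves the first assertion. Any other cell containing $y$ would have the same image, contradicting injectivity. Hence the cells are disjoint. ∎

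**Proof of Lemma 4.** Let $L=Kk$, with $K\ge2$ to be chosen. Fix $j$, $w$, and the mode $M$ of some run in $R(k,\eta)\cap\{W^j=w\}$. Write $z=z_{M,j}$.

Call a block *good* if it is complete, is not the first block, and $w$ contains $z$ in both its first and last $k$-windows. At most $2+\eta n/k$ blocks are not good. Group the skeletons of mode $M$ by their state at the end of the first good block, using a single group if no block is good. Over all modes there are at most $|X|$ groups.

The state defining a group belongs to $Q\cdot c$ for some cell $Q$, where $c$ is the rest of that block after an occurrence of $z$. By Lemma 3, all paths labelled $w$ in this group lie in one common cell at the end of any later occurrence of $z$. Also by Lemma 3, every state of that cell can be reached along $z$ from the state of any such path at the start of the occurrence. We can therefore switch between any two of these paths during that occurrence.

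Write
$$P(U=u,W^j=w)=\pi_0(u_0)\prod_r g_r(u_{r-1},u_r),$$
where $g_r$ is the probability of the prescribed label and final state in block $r$, given its initial state. Each positive $g_r$ lies in $[p_0^L,1]$.

Let $u,u'$ be in the same group, and let $r$ be a good block after the first one. Fix an occurrence of $z$ in its first window and one in its last. By switching at both, each middle segment of a run counted by $g_r(u_{r-1},u_r)$ extends to a run counted by $g_r(u'_{r-1},u'_r)$. The extension has at most $2k$ steps. Summing over middle segments gives
$$g_r(u'_{r-1},u'_r)\ge p_0^{2k}\,g_r(u_{r-1},u_r).$$

The logarithms of the probabilities of $u$ and $u'$ thus differ by at most
$$\big(1+3L+(K\eta+2/K)n\big)\log(1/p_0).$$
There are at most $|X|^{n/K+2}$ skeletons. Choose $K$ large and then $\eta$ small, both independently of $k$. The two assertions follow for large $n$. ∎

**Proof of Lemma 5.** For a word $y$, define a matrix $\mu(y)$ indexed by $M$. Its $(x,x')$ entry is $0$ if no fitting path joins $x$ to $x'$, is $2$ if some such path contains $v$, and is $1$ otherwise.

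Multiply these matrices using maximum as addition. The product of two entries is $0$ if either is $0$, and their maximum otherwise. A product $\mu(y_1)\cdots\mu(y_r)$ has the same zero entries as $\mu(y_1\cdots y_r)$ and is entrywise at most that matrix. So if the product has no entry $1$, the concatenated word is flexible.

*Claim.* Let $\mathcal S$ be a nonempty semigroup of such matrices. Suppose that, whenever some element is nonzero at $(a,a)$, some element equals $2$ at $(a,a)$. Then $\mathcal S$ contains a matrix with no entry $1$. This matrix can be chosen nonzero if some element has a nonzero diagonal entry.

If all diagonals vanish, a high power of any element is zero. Otherwise, $\mathcal S$ has a nonzero idempotent. Choose one, $e$, with $|e\mathcal Se|$ minimal, and let $e(x,x')\neq0$. Since $e=e^{|M|+2}$, there is a state $a$ for which $e(x,a)$, $e(a,a)$ and $e(a,x')$ are nonzero.

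Take $g\in\mathcal S$ with $g(a,a)=2$, and let $e'$ be the idempotent power of $ege$. Then $e'(a,a)=2$ and $e'\mathcal Se'\subseteq e\mathcal Se$. By minimality these sets are equal. Thus $e\in e'\mathcal Se'$, and $e=e'e=e'$. It follows that $e(x,x')=e^3(x,x')=2$, which proves the claim.

(a) Apply the claim to the semigroup generated by the matrices of nonempty $j$-label words. Its hypothesis holds because every state of $M$ lies on a closed path containing $v$.

(b) Cut the event string into pieces $s_1,\dots,s_K$, each with a label containing $f$. Let $\mathcal S_r$ be the set of matrices of the output words that $s_r$ can produce for observer $j$.

Nonempty sets of matrices form a finite semigroup under setwise multiplication. Colour each pair $r<r'$ by $\mathcal S_{r+1}\cdots\mathcal S_{r'}$. For large $K$, Ramsey's theorem gives a monochromatic triangle. Its colour $\mathcal S$ satisfies $\mathcal S\mathcal S=\mathcal S$, so $\mathcal S$ is a semigroup. Let $s$ be a corresponding factor of the event string.

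If an element of $\mathcal S$ is nonzero at $(a,a)$, some closed path at $a$ has the same $j$-label as $s$. By flexibility of $f$, we may choose it to contain $v$ within its first piece. Events with the same $j$-label are confusable for observer $j$, so this path fits an output word of $s$. The corresponding element of $\mathcal S$ equals $2$ at $(a,a)$.

The claim now gives a flexible output word of $s$. Extend it arbitrarily to an output word of the whole string. ∎
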